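# A short proof of the scaled Bregman theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled Bregman theorem of Nock, Menon and Ong determines when a Bregman divergence between rescaled points, multiplied by the scale, equals the Bregman distortion of a transformed generator. Its original proof differentiates that generator, expands both sides and factors their difference. We prove both directions at once by a single substitution in the equation of a tangent plane, without computing any derivative. The same substitution gives a version for nonsmooth generators and scalings.

## 1 Introduction: Bregman divergences as remainders

Many learning problems are analysed through a Bregman divergence, among them convex optimisation (Beck and Teboulle, 2003), clustering (Banerjee et al., 2005) and class-probability estimation (Reid and Williamson, 2011). An identity between two divergences can therefore carry an analysis from one problem to another. Menon and Ong (2016, Lemma 2) linked density ratios to class probabilities through the identity

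$$
g(x)\, D_\varphi\big(x/g(x)\,\big\|\,y/g(y)\big)=D_{\varphi^\dagger}(x\|y),
\qquad \varphi^\dagger(x):=g(x)\,\varphi\big(x/g(x)\big), \tag{1}
$$

which they proved for $g(x)=1+x$ and scalar, convex, twice differentiable $\varphi$. Nock, Menon and Ong (2016, Theorem 1) then characterised the pairs $(\varphi,g)$ for which (1) holds. This is the *scaled Bregman theorem*.

Later derivations have concerned affine scalings. Yu, Jin and Ermon (2021, Lemma 1) reprove (1) for $g(x)=1+\mathbf 1^\top x$. Fall, Barat and Dobigeon (2026) characterise a related identity for strictly convex $C^2$ generators, in which the scaling is necessarily affine, with the help of the Jacobian of a projective map. For the full equivalence, the only earlier proof we know is the original one.

This paper gives a shorter proof. It uses two familiar properties of the function $D_f(\cdot\|y)$, which together determine it:

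- it vanishes to first order at $y$;
- it differs from $f$ by an affine function.

For $f=\varphi^\dagger$, the left side of (1) always has the first property. Whether it has the second can be read off directly, because the transform $\dagger$ sends a tangent $a^\top z+b$ of $\varphi$ to $a^\top x+b\,g(x)$. Table 1 shows what this saves.

| Step in Nock et al. (2016, Appendix B) | Replacement here |
|---|---|
| Compute the Jacobian of $x\mapsto x/g(x)$ | The bound $x/g(x)-y/g(y)=O(\lVert x-y\rVert)$ |
| Compute $\nabla\varphi^\dagger$ | Not needed |
| Expand both sides, cancel, and factor the difference | One substitution |
| Decide when the resulting product vanishes | $b\,g$ is affine iff $g$ is affine or $b=0$ |

*Table 1: The two proofs compared.*

The ingredients are classical. Reid and Williamson (2011), for example, describe Bregman divergences as Taylor remainders. The fact that a tangent $a^\top z+b$ of a convex $\varphi$ gives a tangent $a^\top x+bt$ of its perspective $t\varphi(x/t)$ underlies the known subdifferential formula for perspectives (Combettes, 2018, §2). Our contribution is to obtain the whole equivalence from these ideas. No result of the cited papers is used in the proofs.

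We state the theorem in §2 and its nonsmooth version in §3. Appendix A contains the proofs, and Appendix B comments on domains.

## 2 Main result: the scaled Bregman theorem via tangents

For a differentiable function $f$, convex or not, the Bregman distortion is

$$
D_f(x\|y):=f(x)-f(y)-(x-y)^\top\nabla f(y). \tag{2}
$$

In this section, $\mathcal X$ and $\mathcal Z$ are subsets of $\mathbb R^d$ on which gradients are unique, so that $f$ determines $D_f$. Every open set qualifies, as does every convex set with non-empty interior.

Call a function $r$ *flat at $y$* if $r(y)=0$ and $r(x)=o(\|x-y\|)$ as $x\to y$ in its domain. The definition of the gradient says that $D_f(\cdot\|y)$ is flat at $y$, and that

$$
\text{for } r \text{ flat at } y:\qquad r=D_f(\cdot\|y)\iff f-r\text{ is affine}. \tag{3}
$$

Indeed, "$\Rightarrow$" is (2). Conversely, if $f-r$ is affine, then $f(x)=f(y)+(x-y)^\top c+r(x)$ for some $c$, and flatness of $r$ means that $c=\nabla f(y)$.

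**Theorem 1** (Nock, Menon and Ong, 2016). *Let $\varphi:\mathcal Z\to\mathbb R$ and $g:\mathcal X\to\mathbb R\setminus\{0\}$ be differentiable, with $\mathcal X_g:=\{x/g(x):x\in\mathcal X\}\subseteq\mathcal Z$. Then (1) holds for all $x,y\in\mathcal X$ if and only if at least one of the following holds:*

*(i) $g$ is affine on $\mathcal X$;*

*(ii) $\varphi(z)=z^\top\nabla\varphi(z)$ for every $z\in\mathcal X_g$.*

The right side of (1) is defined because products and compositions of differentiable maps are differentiable. The original statement is the case where $\mathcal Z=\mathcal X$ and $\varphi$ is convex. Neither the original proof nor ours uses convexity or the sign of $g$.

**Remark.** The proof uses no coordinates. It therefore covers symmetric matrices, with $x^\top y$ read as the trace inner product.

**Remark.** The number $\varphi(z)-z^\top\nabla\varphi(z)$ is the constant term of the tangent to $\varphi$ at $z$. The two conditions are thus the two ways in which tangents can stay affine under $\dagger$. Under (i), every affine function stays affine. Under (ii), the relevant tangents are linear, and $\dagger$ fixes linear functions for every $g$.

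**Example.** For $\varphi(z)=(1+\|z\|_2^2)/2$, the tangent at $v$ is $v^\top z+(1-\|v\|_2^2)/2$. It is linear exactly when $\|v\|_2=1$. This accounts for the choice $g(x)=\|x\|_2$ made by Nock et al. for this generator.

## 3 Nonsmooth generators via supporting hyperplanes

Since the proof computes no derivative, a supporting hyperplane can take the place of the tangent. For any function $f$ and vector $s$, write

$$
D_f^s(x\|y):=f(x)-f(y)-(x-y)^\top s.
$$

By definition, $s$ is a subgradient of $f$ at $y$, written $s\in\partial f(y)$, when $D_f^s(\cdot\|y)\ge0$ on the domain of $f$.

**Lemma 2.** *Let $\varphi:\mathcal Z\to\mathbb R$ and $g:\mathcal X\to(0,\infty)$ be arbitrary functions on subsets of $\mathbb R^d$, with $\mathcal X_g\subseteq\mathcal Z$. Fix $y\in\mathcal X$, put $v=y/g(y)$, and let $a\in\partial\varphi(v)$. There is an $s\in\partial\varphi^\dagger(y)$ such that*

$$
g(x)\,D^a_\varphi\big(x/g(x)\,\big\|\,v\big)=D^s_{\varphi^\dagger}(x\|y)\qquad\text{for all }x\in\mathcal X \tag{4}
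$$

*if and only if $g$ is affine on $\mathcal X$ or $\varphi(v)=a^\top v$. In the second case one may take $s=a$.*

**Example.** Take any norm, including $L_1$ or $L_\infty$. Let $g(x)=\|x\|$ on $\mathbb R^d\setminus\{0\}$ and $\varphi(z)=(1+\|z\|^2)/2$. Choose $a$ of dual norm $1$ with $a^\top y=\|y\|$. Then $\varphi(v)=1=a^\top v$, and $a\in\partial\varphi(v)$ because

$$
D_\varphi^a(z\|v)=\varphi(z)-a^\top z\ge(\|z\|-1)^2/2\ge0.
$$

So (4) holds with $s=a$, and both sides equal $\|x\|-a^\top x$.

## 4 Conclusion

The scaled Bregman identity holds exactly when $\dagger$ sends the tangents of $\varphi$ at points of $\mathcal X_g$ to affine functions. This observation gives necessity and sufficiency together, explains why there are two conditions, and extends to subgradients.

## Appendix A: Proofs

**Proof of Theorem 1.** Fix $y\in\mathcal X$, and let $L(x)$ be the left side of (1). Put $v=y/g(y)$, $a=\nabla\varphi(v)$ and $b=\varphi(v)-a^\top v$, so that $\varphi(z)-D_\varphi(z\|v)=a^\top z+b$. Substituting $z=x/g(x)$ and multiplying by $g(x)$ gives

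$$
\varphi^\dagger(x)-L(x)=a^\top x+b\,g(x). \tag{5}
$$

Since $g$ is differentiable and non-zero at $y$, we have $g(x)=O(1)$ and $x/g(x)-v=O(\|x-y\|)$ as $x\to y$. As $D_\varphi(\cdot\|v)$ is flat at $v$, it follows that $L$ is flat at $y$.

By (3), $L=D_{\varphi^\dagger}(\cdot\|y)$ if and only if the right side of (5) is affine, that is, if and only if $g$ is affine or $b=0$. The first alternative is (i) and does not depend on $y$. The second, required for every $y$, is (ii). ∎

**Proof of Lemma 2.** Let $L(x)$ be the left side of (4), and put $b=\varphi(v)-a^\top v$. The same substitution gives (5). If (4) holds, then $\varphi^\dagger-L$ is affine, so $g$ is affine or $b=0$.

Conversely, in either case (5) shows that $\varphi^\dagger-L$ is affine. Let $s$ be a slope for it, taking $s=a$ when $b=0$. Since $L(y)=0$, we get $L=D^s_{\varphi^\dagger}(\cdot\|y)$. Finally, $g>0$ and $a\in\partial\varphi(v)$ give $L\ge0$, so $s\in\partial\varphi^\dagger(y)$. ∎

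## Appendix B: Comment on domains without interior

In the setting of Theorem 1, one may ask for (1) only on an arbitrary subset $S\subseteq\mathcal X$, such as a curved manifold, with gradients still taken in $\mathcal X$. Equation (5) handles this too. The operation $f\mapsto D_f(\cdot\|y)$ is linear, sends affine functions to zero, and fixes the flat function $L$. Applying it to (5) gives

$$
D_{\varphi^\dagger}(x\|y)-L(x)=b\,D_g(x\|y), \tag{6}
$$

which is the factorisation that Nock et al. reach by expansion.

Suppose (1) holds on $S\times S$, and $b\neq0$ for some $y\in S$. By (6), $g$ agrees on $S$ with its tangent at that $y$. Hence it is still necessary that (i) or (ii) hold with $S$ in place of $\mathcal X$.

Equation (6) also shows that (ii) is still sufficient. So is (i), provided $\nabla g$ agrees on $S$ with the slope of the affine function in question. Some such proviso is unavoidable when gradients come from outside $S$. For example, $g(x)=\|x\|_2$ is constant on the unit circle, yet for $\varphi\equiv1$ the two sides of (1) there are $0$ and $1-x^\top y$.
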